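# A Birthday Law for Detecting Nearly Bandlimited Low-pass Signals on Partially Observed Dense Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many nodes must be observed to decide, without knowing the graph, whether signals come from a $K$-low-pass filter? The $K$-means detector of Nguyen and Wai needs more than $K$. We answer the question for Gaussian signals at uniformly sampled nodes of a dense stochastic block model with $N$ nodes and $K\to\infty$ equal blocks, where $K^3\log N=o(N)$. We assume $K$ comparable passband gains, with total stopband and noise energy negligible against one of them. With $n\sim t\sqrt K$ nodes and $M$ samples, the minimax sum of error probabilities tends to $e^{-t^2/2}$ if $\log K\ll M\ll K$. When $K\le N^{1/11}$, the same limit holds up to $M=KN^{1/60}$. A detector that looks for two nodes with almost identical signals attains it. For $K\le N^{1/11}$ and $n=o(\sqrt K)$, no detector asymptotically beats guessing in the worst case, even given the graph, the node locations and the exact covariance.

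*Index Terms:* graph signal processing, low-pass graph filter, partial observations, minimax lower bound.

## I. INTRODUCTION

Many graph signal processing methods presume that their input is low-pass. Zhang, He and Wai [2] proposed to test this on an unknown graph with $K$ communities by computing the $K$-means score of the top $K$ principal components. Nguyen and Wai [1] extended the test to signals seen at only $n$ of the $N$ nodes. Their guarantee is most favorable as $n\to N$, and they leave an explicit bound in terms of $n$ as future work.

The $K$-means score of a matrix with at most $K$ rows is zero, so no analysis of that detector can reach $n\le K$. Reconstruction meets the same barrier: recovering a $K$-bandlimited signal on a known graph takes at least $K$ nodes, and the random sampling guarantees of [3] use order $K\log K$. Covariances can be sampled more sparsely. Chepuri and Leus [4] recover a power spectrum with $Q$ parameters from order $\sqrt Q$ nodes, but they need the graph.

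This paper finds the limit for blind detection of nearly bandlimited signals on dense block models. Under H1–H3 below, our contributions are:

- We give a detector with risk at most $e^{-n^2/2K}+o(1)$ when $n$ is of order $\sqrt K$ and $M\gg\log K$. Each observed signal then has far fewer entries than its bandwidth.
- We prove that no detector improves this curve when $M\ll K$, or when $K\le N^{1/11}$ and $M\le KN^{1/60}$.
- For $K\le N^{1/11}$, we prove that the order $\sqrt K$ cannot be improved by unlimited samples or by knowledge of the graph.

Collisions are a classical tool in distribution testing [5], [6]. Here the block labels are hidden, which creates two difficulties. We must show that no admissible non-low-pass filter can fake a collision, even one tailored to the graph. We must also show that, without a collision, the remaining correlations can be made uninformative.

Section II states the problem, Section III presents the detector, and Section IV gives the lower bounds. Proofs are in the appendix.

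**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and TV for total variation distance. Limits are as $N\to\infty$, and "w.h.p." means with probability $1-o(1)$. Constants $c,C>0$ depend only on the fixed parameters $\nu,\gamma$ below.

## II. PROBLEM STATEMENT

Let $G$ have adjacency matrix $A$ and degree matrix $D$. Its normalized Laplacian $L=I-D^{-1/2}AD^{-1/2}$ has eigenvalues $\lambda_1\le\dots\le\lambda_N$ and orthonormal eigenvectors $v_1,\dots,v_N$. Eigenvectors belonging to $\lambda_{K+1},\dots,\lambda_N$ are called *bulk* eigenvectors. We observe $M$ independent copies of $y_o$, the restriction of
$$y=h(L)x+w,\qquad x\sim\mathcal N(0,I),\quad w\sim\mathcal N(0,\sigma^2I),$$
to a fixed list of $n$ nodes, called *sensors*. Here $x$ and $w$ are independent. Let $C_o$ be the covariance of $y_o$.

**Definition 1** ([1], [2]). The filter is $K$-low-pass if $\max_{k>K}|h(\lambda_k)|<\min_{k\le K}|h(\lambda_k)|$.

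**Problem 1** ([1]). Given $K$ and the samples, decide between $\mathcal T_0$, that the filter is $K$-low-pass, and $\mathcal T_1$, that it is not.

The model $\mathrm{SBM}(N,K,r,p)$ has $K$ blocks of size $N/K$. Edges are independent, with probability $p+r$ within blocks and $r$ between blocks.

**H1.** $G\sim\mathrm{SBM}(N,K,r,p)$ with $\min\{r,p,1-p-r\}\ge\nu$ for a fixed $\nu\in(0,1/4]$. Moreover $K\to\infty$ and $K^3\log N/N\to0$.

**H2.** There is a *passband* of $K$ indices on which $1\le h(\lambda_k)^2\le\gamma$, for a fixed $\gamma>1$. At all other indices $|h(\lambda_k)|\le\eta$. Moreover $N(\eta^2+\sigma^2)\to0$. The filter may depend on $G$.

**H3.** The sensors are drawn uniformly without replacement, independently of $G$ and $h$.

Under H2, the hypothesis $\mathcal T_0$ says that the passband is $\{1,\dots,K\}$. H2 is the sharpness and flatness condition of [1], rescaled and with a much stronger requirement on $\eta$ and $\sigma$. H1 also excludes the sparse graphs allowed in [1]. On the other hand, we do not assume distinct gains, a gap in the observed covariance, or the conjectured property of bulk eigenvectors used in [1], [2].

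The *risk* of a detector is
$$\sup_{\mathcal T_0}\mathbb P(\widehat{\mathcal T}=\mathcal T_1)+\sup_{\mathcal T_1}\mathbb P(\widehat{\mathcal T}=\mathcal T_0).$$
Each supremum is over $(r,p)$ as in H1 and over possibly randomized rules that assign to a graph a filter of the given type satisfying H2. A graph left without a filter contributes no error. Probabilities include the graph, the sensors and the samples. Let $\mathcal R^*$ be the infimum of the risk over all detectors.

## III. LOW-PASS DETECTION FROM COLLISIONS

Call two sensors in the same block a *collision*. Under $\mathcal T_0$ their signals almost coincide, and the detector searches for such a pair.

> **Algorithm 1: Collision detector**
>
> 1. **Input:** samples $y_{o,1},\dots,y_{o,M}$, parameters $K,\gamma$, and a threshold $\tau$.
> 2. Compute $\widehat C=M^{-1}\sum_m y_{o,m}y_{o,m}^\top$ and $\widehat c=\min_i\widehat C_{ii}$.
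> 3. **Output** $\mathcal T_0$ if $\max_i\widehat C_{ii}\le2\gamma\widehat c$ and $\min_{i\ne j}(\widehat C_{ii}+\widehat C_{jj}-2\widehat C_{ij})\le\tau\widehat c/K$. Otherwise output $\mathcal T_1$.

The detector is invariant to rescaling the data and costs $O(n^2M)$ operations.

### A. Performance Analysis

Put $\Delta_N=N(\eta^2+\sigma^2)+K^3\log N/N$, which tends to zero.

**Theorem 1.** *Assume H1–H3, $n/\sqrt K\to t\in(0,\infty)$ and $M/\log K\to\infty$. Choose $\tau\to0$ with $\Delta_N/\tau\to0$. Then Algorithm 1 satisfies*
$$\sup_{\mathcal T_0}\mathbb P(\widehat{\mathcal T}=\mathcal T_1)\le e^{-t^2/2}+o(1),\qquad \sup_{\mathcal T_1}\mathbb P(\widehat{\mathcal T}=\mathcal T_0)=o(1).$$

Thus one collision certifies the entire passband, although only a vanishing fraction of the blocks contain a sensor. The alternative may differ from a low-pass filter in just one passband index.

## IV. LOWER BOUNDS

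**Theorem 2.** *Assume H1–H3 and $n/\sqrt K\to t\in(0,\infty)$. Then $\mathcal R^*\ge e^{-t^2/2}-o(1)$ in each of the following cases.*

*(a) $M=o(K)$. This holds for every admissible $(r,p)$, even if the detector knows $G$ and the sensor locations.*

*(b) $K\le N^{1/11}$ and $M\le KN^{1/60}$. This holds already for $(r,p)=(1/4,1/2)$.*

In (a), sampling noise hides the change of one frequency. In (b), the samples can be accurate enough to resolve such a change. We hide it instead by choosing random gains that make the observed covariance resemble a Gaussian random matrix.

Sensors can always be discarded, so $\mathcal R^*$ is nonincreasing in $n$. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *Assume H1–H3, $M/\log K\to\infty$, and either condition (a) or (b) on $K,M$. If $n/\sqrt K\to t\in[0,\infty]$, then $\mathcal R^*\to e^{-t^2/2}$. The least number of sensors achieving a fixed risk $\delta\in(0,1)$ is*
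$$(1+o(1))\sqrt{2K\log(1/\delta)}.$$

The next result has no restriction on the sample size.

**Theorem 3.** *Assume H1–H3, $K\le N^{1/11}$ and $n=o(\sqrt K)$. Every detector has risk at least $1-o(1)$, even if it is given $G$, the sensor locations and $C_o$ exactly. This holds already for $(r,p)=(1/4,1/2)$.*

The lower bounds use filters with $\eta=0$ and work for every $\sigma$. They therefore persist if the last requirement of H2 is removed.

**Conclusions.** Under H1–H3 and $K\le N^{1/11}$, blind low-pass detection needs order $\sqrt K$ nodes, and knowing the graph does not change that order. In the sample ranges of Corollary 1, the minimax risk is asymptotically the probability that no two sensors share a block. We have not determined the exact curve for unlimited $M$, nor treated sparse graphs or constant $\eta$.

## APPENDIX: PROOFS OF THEOREMS 1–3

**Additional Notations.** Let $b=N/K$ and $q=p+r$, and let $d$ be the expected degree. The columns of $Z\in\mathbb R^{N\times K}$ are the block indicators, normalized to unit length. Put
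$$W=A-\mathbb EA,\qquad \mathcal A=\mathbb EA+qI=pb\,ZZ^\top+r\mathbf 1\mathbf 1^\top,$$
$$\Theta=\operatorname{diag}(W\mathbf 1)/d,\qquad T=(I+\Theta)^{-1/2},\qquad \omega=\sqrt{\log N/N}.$$
Then $TAT=d(I-L)$ has eigenvalues $\theta_k=d(1-\lambda_k)$, and $x=Tv_k$ solves
$$Ax=\theta_k(I+\Theta)x.\tag{1}$$

Let $s^2=bq(1-q)+(N-b)r(1-r)$ and $H=(W+W_0)/s$, where $W_0$ is an independent diagonal matrix of independent centered Bernoulli($q$) variables. The entries of $H$ have variances of order $1/N$ that sum to one in each row. A GOE matrix is a symmetric matrix with density proportional to $e^{-\|X\|_F^2/4}$.

We use three known facts.

**(F1)** By [7, Theorems 2.12 and 2.16, and (2.33)], the following hold w.h.p. for each fixed $\varepsilon>0$.

- Let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law. Then $|x^\top(H-z)^{-1}y-m_{\rm sc}(z)x^\top y|\le N^\varepsilon(N\operatorname{Im}z)^{-1/2}$ for all $|\operatorname{Re}z|\le4$, $N^{-1/2}\le\operatorname{Im}z\le1$, and all $x,y$ in a given family of polynomially many deterministic unit vectors. On this domain $c\le|m_{\rm sc}|\le1$.
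- All squared entries of the unit eigenvectors of $H$ are at most $N^{\varepsilon-1}$.
- For every $k$, the $k$th smallest eigenvalue of $H$ is within $N^{\varepsilon-2/3}$ of the $k/N$ quantile of the semicircle law on $[-2,2]$.

**(F2)** By Talagrand's inequality, a convex 1-Lipschitz function of independent, uniformly bounded variables deviates from its mean by $u$ with probability at most $Ce^{-cu^2}$.

**(F3)** If $\Sigma\succeq cI$, Pinsker's inequality gives $\mathrm{TV}(\mathcal N(0,\Sigma)^{\otimes M},\mathcal N(0,\Sigma')^{\otimes M})\le C\sqrt M\|\Sigma-\Sigma'\|_F$.

Finally, if $n/\sqrt K\to t<\infty$, then
$$\mathbb P(\text{no collision})=\prod_{i<n}\frac{N-ib}{N-i}\to e^{-t^2/2}.\tag{2}$$

### A. Proof of Theorem 1

Let $u_i\in\mathbb R^K$ be row $i$ of $\sqrt NU$, where the columns of $U$ are the passband eigenvectors. Then $\sum_iu_iu_i^\top=NI$, and
$$\|u_i\|^2\le N\operatorname{Var}(y_i)\le\gamma\|u_i\|^2+\Delta_N,$$
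$$\|u_i-u_j\|^2\le N\operatorname{Var}(y_i-y_j)\le\gamma\|u_i-u_j\|^2+2\Delta_N.$$
Since $M\gg\log K$, chi-square tail bounds show that w.h.p. all empirical variances in Algorithm 1 are $1+o(1)$ times their true values.

By Lemma 1, $[v_1,\dots,v_K]=ZO+E$ with $O$ orthogonal, and the rows $f_i$ of $\sqrt NE$ have average squared norm at most $C\Delta_N$. Markov's inequality gives, w.h.p.,
$$\textstyle\sum_{i\text{ sensor}}\|f_i\|^2=o(K).\tag{3}$$

*Ground truth $\mathcal T_0$.* By (3), every sensor has $\|u_i\|^2=(1+o(1))K$, so the first check passes. For a collision, $u_i-u_j=f_i-f_j$. The sum of $\|f_i-f_j\|^2$ over collisions has mean at most $C(n^2/K)\Delta_N=o(\tau)$. Hence w.h.p. every collision passes the second check, and (2) gives the claim.

*Ground truth $\mathcal T_1$.* The passband contains $k\ge1$ bulk eigenvectors. Let $O'$ consist of the $K-k$ columns of $O$ indexed by the rest of the passband.

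At least half of the nodes have $\|u_l\|^2\le2K$, so w.h.p. some sensor does. Also, w.h.p. some sensor has $\|u_l\|^2\ge cK$:

- If $k<K/2$, at least a third of the rows of $O'$ have squared norm at least $1/4$. Now use (3).
- If $k\ge K/2$, Lemma 2 with $\varepsilon=1/2$ shows that each bulk column of $\sqrt NU$ has magnitude above $c$ at half of the nodes. So at least a third of the nodes have at least $k/4$ such coordinates.

Consequently, outside an event of probability $o(1)$, the two checks can both pass only if there are sensors $i\ne j$ with
$$\|u_i\|^2\ge cK,\qquad\|u_i-u_j\|\le\delta_N:=\sqrt{3\gamma\tau}.\tag{4}$$
Fix $\varepsilon>0$ and put $k_0=\lceil\log^2K\rceil$.

Suppose $k<k_0$. At most $4k$ rows of $O$ have squared norm above $1/4$ on the deleted columns. W.h.p. the corresponding blocks contain no sensor, since $nk/K\to0$. Any two other rows of $O'$ have squared distance at least $2-1=1$. By (3), a pair satisfying (4) must therefore be a collision. Apply Lemma 2 to one bulk column, choosing the most populated ball in each block. It shows that at most $\varepsilon Nb=\varepsilon N^2/K$ ordered pairs within blocks satisfy (4).

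Suppose $k\ge k_0$. Call $j$ *close* to $i$ if $\|u_i-u_j\|\le\delta_N$. If $\|u_i\|^2\ge cK$, closeness implies $\langle u_i,u_j\rangle\ge\|u_i\|^2/2$. Since $\sum_j\langle u_i,u_j\rangle^2=N\|u_i\|^2$, such an $i$ has at most $CN/K$ close nodes.

Now consider the nodes that have at least $N/K^2$ close nodes. A maximal subset of their rows with pairwise distances above $2\delta_N$ has at most $K^2$ elements. So their rows lie in $K^2$ balls of radius $2\delta_N$. By Lemma 2 for $k_0$ bulk columns, there are at most $\varepsilon N$ such nodes. Thus at most $C\varepsilon N^2/K+N^2/K^2$ ordered pairs satisfy (4).

In both cases the sensors contain such a pair with probability at most $C\varepsilon t^2+o(1)$. Since $\varepsilon$ is arbitrary and the bounds are uniform over filters, the proof is complete. ∎

### B. Proof of Theorem 2

Adding independent noise cannot increase TV, so take $\sigma=0$. Condition on no collision. By (2), it suffices to construct two rules whose conditional observation laws are at TV distance $o(1)$.

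Let $J\in\{0,1\}^{n\times K}$ select the sensors' blocks, so that $JJ^\top=I$. Put $a_k=\sqrt b\,(v_k)_o$ and $\phi_k=h(\lambda_k)^2$. Then $bC_o=\sum_k\phi_ka_ka_k^\top$. Each sensor is marginally uniform, so $\mathbb E[\|a_k\|^2\mid G]=n/K$. Gains not specified below are zero. Lemmas 1, 3 and 4 ensure that w.h.p. the specified gains are functions of the eigenvalues, and hence come from polynomial filters.

*Part (a).* Use unit gains on $\{1,\dots,K\}$ under $\mathcal T_0$, and on $\{2,\dots,K,N\}$ under $\mathcal T_1$. By (3), the first rule has $bC_o\succeq I/2$ w.h.p. The two matrices $bC_o$ differ by $a_Na_N^\top-a_1a_1^\top$, whose Frobenius norm is $O_{\mathbb P}(n/K)$. Since $\sqrt M\,n/K\to0$, (F3) finishes the proof.

*Part (b).* Put $\bar\phi=(1+\gamma)/2$ and $\varsigma=(\gamma-1)/6$. Let $\mu_2,\dots,\mu_{K-1}$ be the eigenvalues of an independent GOE matrix of size $K-2$. Under both hypotheses set
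$$\phi_1=\bar\phi,\qquad\phi_k=\bar\phi+\varsigma\mu_k/\sqrt K\quad(2\le k<K).$$
These gains lie in $[1,\gamma]$ w.h.p. Set $\phi_K=\bar\phi$ under $\mathcal T_0$, and $\phi_N=\bar\phi$ under $\mathcal T_1$.

*Step 1: an ideal model.* Take $o_1,\dots,o_K$ from Lemma 4 and put $\tilde a_k=Jo_k$. Averaging over the sensors gives $\mathbb E\|a_k-\tilde a_k\|^2=(n/K)\|v_k-Zo_k\|^2$. By Cauchy–Schwarz,
$$\sum_{k\le K}\|a_ka_k^\top-\tilde a_k\tilde a_k^\top\|_F=O_{\mathbb P}\big((n/K)N^{-1/25}\big).\tag{5}$$

Given $G$, the $o_k$, the gains and $J$, the sensors are independent and uniform in their blocks. Lemma 5 therefore couples $a_N$ with a vector $g\sim\mathcal N(0,I_n)$, independent of those variables, so that
$$\|a_Na_N^\top-gg^\top/K\|_F=O_{\mathbb P}\big((n/K)N^{-1/100}\big).$$
Define
$$\Sigma_0=\sum_{k\le K}\phi_k\tilde a_k\tilde a_k^\top,\qquad\Sigma_1=\Sigma_0+\bar\phi\,(gg^\top/K-\tilde a_K\tilde a_K^\top).$$
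W.h.p. both dominate $I-\tilde a_K\tilde a_K^\top\succeq I/2$. Also $\sqrt M(n/K)N^{-1/100}\to0$. By (F3), we may replace $bC_o$ by $\Sigma_0$ and $\Sigma_1$, respectively. It now suffices to show that the laws of these two random matrices are at TV distance $o(1)$.

*Step 2: reduction to a spiked GOE.* Let $P'=I-o_1o_1^\top-o_Ko_K^\top$ and $Q=JP'J^\top$. Given $o_K$, the sum $\sum_{k=2}^{K-1}\mu_ko_ko_k^\top$ is a GOE matrix on the range of $P'$. So $\Sigma_0$ has the conditional law of
$$\bar\phi I+\varsigma K^{-1/2}Q^{1/2}\Gamma Q^{1/2},$$
where $\Gamma$ is an $n\times n$ GOE matrix. The covariance operators of $Q^{1/2}\Gamma Q^{1/2}$ and $\Gamma$ differ in Frobenius norm by at most $C\sqrt n\|I-Q\|_F=O_{\mathbb P}(n^{3/2}/K)=o_{\mathbb P}(1)$. By (F3), we may replace the former by a GOE matrix $\Gamma$ independent of $(o_K,g)$.

Any $n$ coordinates of a uniform point on the sphere of radius $\sqrt{K-1}$ in $\mathbb R^{K-1}$ are within TV distance $O(n/K)$ of $\mathcal N(0,I_n)$ [8]. The vector $\sqrt{K-1}\,\tilde a_K$ is distributed as $(I-\mathbf 1\mathbf 1^\top/K)^{1/2}$ times such a vector. Using (F3) again, we may replace $\sqrt K\tilde a_K$ by an independent $g'\sim\mathcal N(0,I_n)$. It remains to compare
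$$\Gamma\qquad\text{and}\qquad\Gamma+\alpha gg^\top-\alpha g'g'^\top,\qquad\alpha=\bar\phi/(\varsigma\sqrt K).$$

*Step 3: removing the spikes.* We use the second moment method, as in [9]. Condition $g$ on $\|g\|^2\le2n$, which holds w.h.p., and let $g''$ be an independent copy of the conditioned vector. The likelihood ratio of $\Gamma\pm\alpha gg^\top$ against $\Gamma$ has second moment
$$\mathbb E\,e^{\alpha^2\langle g,g''\rangle^2/2}\le(1+o(1))(1-2\alpha^2n)^{-1/2}\to1.$$
So either spike changes the law by $o(1)$ in TV. Remove the two independent spikes one after the other. ∎

### C. Proof of Theorem 3

By (2), w.h.p. there is no collision. We keep the notation above, and (5) still holds. We claim that w.h.p.
$$\sum_{k=2}^{K-1}(a_k^\top Ba_k)^2\ge\frac cK\|B\|_F^2\quad\text{for all symmetric }B.\tag{6}$$

Let $g_2,\dots,g_K$ be independent $\mathcal N(0,I_n)$ vectors. By Haar invariance, $(\tilde a_k)_{k\ge2}$ has the law of $(Sg_k/\sqrt K)_{k\ge2}$, where
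$$S=(I-\mathbf 1\mathbf 1^\top/K)^{1/2}\Big(K^{-1}\sum_kg_kg_k^\top\Big)^{-1/2}.$$
Here $\|S-I\|=o_{\mathbb P}(1)$.

We apply the small-ball method [10]. For $\|B\|_F=1$, the Paley–Zygmund inequality and Gaussian hypercontractivity give $\mathbb P(|g_k^\top Bg_k|\ge1)\ge c$. The sets $\{g:|g^\top Bg|\ge1\}$ have VC dimension $O(n^2)=o(K)$. So w.h.p. each of them contains at least $cK/2$ of $g_2,\dots,g_{K-1}$. Applying this to $S^\top BS$, normalized, proves (6) for the $\tilde a_k$. The error in (5) is $o_{\mathbb P}(K^{-1/2})$, so (6) follows.

By (6), the map $\vartheta\mapsto\sum_{k=2}^{K-1}\vartheta_ka_ka_k^\top$ onto the symmetric matrices has a right inverse of norm at most $C\sqrt K$. Hence there is a vector $\vartheta$, determined by $G$ and the sensors, with
$$\sum_{k=2}^{K-1}\vartheta_ka_ka_k^\top=a_Na_N^\top-a_Ka_K^\top,\qquad\|\vartheta\|=O_{\mathbb P}(n/\sqrt K)=o_{\mathbb P}(1).$$

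Set $\phi_1=1$, and draw $\phi_2,\dots,\phi_{K-1}$ independently with density
$$f(u)=\frac2{\gamma-1}\sin^2\frac{\pi(u-1)}{\gamma-1},\qquad u\in[1,\gamma].$$
Set $\phi_K=1$ under $\mathcal T_0$, and $\phi_N=1$ under $\mathcal T_1$. The covariance under $\mathcal T_1$ is then given by the formula for $\mathcal T_0$ with the random gains shifted by $\vartheta$.

Since $\sqrt f$ has a square-integrable derivative on $\mathbb R$, this shift changes their product law by at most $C\|\vartheta\|^2$ in squared Hellinger distance. So the two joint laws of the graph, the sensors and $C_o$ are at TV distance $o(1)$. Given $C_o$, samples add no information. ∎

### D. Technical Lemmas

All lemmas assume H1.

**Lemma 1.** *W.h.p. the following hold.*

*(i) $\|\Theta\|\le C\omega$ and $\|H\|\le3$. Also $|\theta_k-pb|\le CN\omega$ for $2\le k\le K$, and $|\theta_k|\le3s$ for $k>K$. In particular $\lambda_1<\lambda_2$ and $\lambda_K<\lambda_{K+1}$.*

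*(ii) $[v_1,\dots,v_K]=ZO+E$, with $O$ orthogonal and $\|E\|_F^2\le CK^3\omega^2$.*

*(iii) Every unit bulk eigenvector $v$, with $TATv=\theta v$, satisfies $\|(H-\theta/s)v\|+\|v\|_\infty\le CN^{-1/20}$.*

*Proof.* Hoeffding's inequality bounds $\Theta$, and (F1) gives $\|H\|\le2+o(1)$. Hence
$$\|TAT-T\mathcal AT-sH\|\le Cs\omega,\qquad\|TAT-\mathcal A\|\le CN\omega.\tag{7}$$
The matrix $T\mathcal AT$ is positive semidefinite of rank $K$, so Weyl's inequalities give (i). The Davis–Kahan theorem, with gap $pb$, gives (ii). It also gives $\|Z^\top v\|\le CK\omega$ for bulk $v$.

Put $\mu=\theta/s$. Since $\mathcal A$ has the same range as $Z$, (1) yields $(H-\mu)v=Z\xi+e$ for some $\xi$, with $\|e\|\le C\omega$. Let $\rho=N^{-1/10}$ and $\mathcal G=(H-\mu-\mathrm i\rho)^{-1}$. Then
$$v=\mathcal GZ\xi+\mathcal G(e-\mathrm i\rho v).\tag{8}$$
By (F1), $\|Z^\top\mathcal GZ-m_{\rm sc}I\|\le KN^{-0.44}=o(1)$, and each row of $\mathcal GZ$ has norm at most $C$. The identity $\mathcal G\mathcal G^*=\operatorname{Im}\mathcal G/\rho$ shows that $Z^\top\mathcal G$ and each row of $\mathcal G$ have norm at most $C\rho^{-1/2}$.

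Multiplying (8) by $Z^\top$ gives $\|\xi\|\le C(K\omega+\sqrt\rho)\le C\sqrt\rho$. Reading (8) coordinatewise then gives $\|v\|_\infty\le C\sqrt\rho$. ∎

The next lemma is in the spirit of no-gaps delocalization [11]; see also [12] for normalized Laplacians. We need it for several eigenvectors jointly and for arbitrary centers. We prove it by swapping edges between paired nodes.

**Lemma 2.** *Let $(k,\ell)$ be $(1,1)$ or $(\lceil\log^2K\rceil,K^2)$. For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds w.h.p. Let the columns of $X$ be any $k$ orthonormal bulk eigenvectors, and assign to each block any $\ell$ balls of radius $\delta$ in $\mathbb R^k$. Then at most $\varepsilon N$ rows of $\sqrt NX$ lie in a ball assigned to their own block.*

*Proof.* Take $\delta=\rho^3$, where $\rho$ is a small constant chosen last. The constants $c,C$ do not depend on $\rho$. Put $m=\lfloor\varepsilon N/5\rfloor$.

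*Step 1: pairings.* Suppose $X$ violates the claim. Partition the covered nodes into at most $K\ell=o(N)$ cells according to block and ball. Choose a set $\mathcal I$ of $2m$ nodes that takes an even number from each cell, and at most half of it. Pair consecutive nodes of $\mathcal I$ within cells, obtaining $(i_a,j_a)_{a\le m}$. At most $(\ell+1)^N$ pairings can arise in this way.

Let $F$ have columns $(e_{i_a}-e_{j_a})/\sqrt2$, where the $e_i$ are coordinate vectors. Then
$$\|F^\top X\|_F\le\delta,\qquad\|X_{\mathcal I^c}\|_F^2\ge k/3.\tag{9}$$
For the second bound, match $\mathcal I$ injectively to unchosen nodes of the same cells. This gives $\|X_{\mathcal I}\|_F\le\|X_{\mathcal I^c}\|_F+2\delta$.

Now fix a deterministic pairing within blocks. Let $\mathcal F$ record $W_0$, all edges inside $\mathcal I$ or inside $\mathcal I^c$, and the sums $A_{i_al}+A_{j_al}$ for $l\notin\mathcal I$. Given $\mathcal F$, the differences $A_{i_al}-A_{j_al}$ are independent uniform signs multiplied by the known numbers $\chi_{al}=|A_{i_al}-A_{j_al}|$. The compression $B$ of $H$ to the orthogonal complement of the columns of $F$ is $\mathcal F$-measurable.

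*Step 2: two uniform estimates.* Let $V_\mu$ be the spectral subspace of $B$ for $[\mu-\rho,\mu+\rho]$. W.h.p., for all the pairings above and all $\mu\in\delta\mathbb Z\cap[-4,4]$,
$$\|\chi-\mathbb E\chi\|\le C\sqrt{N\log N},\qquad\dim V_\mu\le C\rho N.\tag{10}$$
The entries of $\chi$ are independent Bernoulli variables with means at least $c$. By Hoeffding's inequality and a net, the first bound fails for one pairing with probability at most $e^{-2N\log N}$.

For the second bound, write $B$ in the basis $\{e_l:l\notin\mathcal I\}\cup\{(e_{i_a}+e_{j_a})/\sqrt2\}$. Its entries are independent up to symmetry, centered and bounded by $C/\sqrt N$, with variances at least $c/N$. Let $z=\mu+\mathrm i\rho$ and $Y=\operatorname{Im}\operatorname{tr}(B-z)^{-1}$. Let $Y_l$ be the same quantity for the minor $B^{(l)}$, so that $|Y-Y_l|\le\pi/\rho$.

Schur's formula gives $Y\le\sum_l(\rho+R_l)^{-1}$, where $R_l$ is the quadratic form of $\operatorname{Im}(B^{(l)}-z)^{-1}$ at the removed column. Given the minor, $R_l$ has mean at least $cY_l/N$ and variance at most $C/(N\rho^2)$. Hence $\mathbb P(Y_l\ge N,\ R_l<c/2)\le C/(N\rho^2)$. Since $Y\ge2N$ forces all $Y_l\ge N$, we obtain $\mathbb EY\le CN+C\rho^{-3}$.

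The function $f(u)=(2-|u-\mu|/\rho)_+$ satisfies $\dim V_\mu\le\operatorname{tr}f(B)\le10\rho Y$. It is a difference of convex $C/\rho$-Lipschitz functions. As in [13], (F2) shows that $\operatorname{tr}f(B)$ exceeds its mean by $\rho N$ with probability at most $Ce^{-c\rho^4N^2}$. A union bound proves (10).

*Step 3: a net.* For grid points $\mu_1,\dots,\mu_k$, let $\mathcal X$ be the set of $N\times k$ matrices $X'$ with orthonormal columns such that:

- all entries are at most $CN^{-1/20}$ in magnitude;
- $\|X'_{\mathcal I^c}\|_F^2\ge k/3$;
- column $j$ is within distance $\rho$ of $V_{\mu_j}$.

Choose an $\mathcal F$-measurable maximal $4\rho\sqrt k$-separated subset of $\mathcal X$ in Frobenius norm. Its projections onto $\prod_jV_{\mu_j}$ are $2\rho\sqrt k$-separated and have norm at most $\sqrt k$. By (10), it has at most $(1+1/\rho)^{C\rho Nk}$ elements.

For a column $v$ of the violating matrix $X$, round $\theta/s$ to a grid point $\mu$, and put $v'=v-FF^\top v$. Lemma 1 and (9) give $\|(B-\mu)v'\|\le C\delta$ and $\|F^\top Hv\|\le C\delta$. So $v$ is within $\delta+C\delta/\rho\le\rho$ of $V_\mu$. Thus $X\in\mathcal X$, and some net point $X'$ satisfies
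$$\|F^\top HX'\|_F\le C\rho\sqrt k.\tag{11}$$

*Step 4: small-ball probabilities.* Condition on $\mathcal F$, assume (10) for this pairing, and fix a net point $X'$ with rows $X'_l$. The rows $\xi_a$ of $\sqrt2\,sF^\top HX'$ are independent. Each is a fixed vector plus $\sum_{l\notin\mathcal I}\pm\chi_{al}X'_l$.

The vector $(\|X'_l\|^2)_{l\notin\mathcal I}$ has sum at least $k/3$ and squared norm at most $Ck^2N^{-1/10}$. By (10), all but $o(N)$ indices $a$ therefore satisfy $\sum_l\chi_{al}\|X'_l\|^2\ge ck$. If (11) holds, at least $m/2$ of these indices have $\|\xi_a\|\le C\rho\sqrt{k/\varepsilon}$. For each such index, this event has probability at most $\pi_0$, where:

- For $k=1$, the Berry–Esseen theorem gives $\pi_0=C\rho/\sqrt\varepsilon+o(1)$.
- For $k=\lceil\log^2K\rceil$ and small $\rho$, (F2) gives $\pi_0=Ce^{-ck}$. Indeed, $\|\xi_a\|$ is convex and 1-Lipschitz in the signs, with second moment at least $ck$.

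Summing over pairings, grid points, net points and index sets bounds the failure probability by
$$o(1)+(\ell+1)^N(9/\delta)^k(1+1/\rho)^{C\rho Nk}\,2^m\pi_0^{m/2}.$$
This tends to zero for sufficiently small $\rho=\rho(\varepsilon)$. In the second case we use $\log(\ell+1)=o(k)$. ∎

**Lemma 3.** *W.h.p. $\lambda_N$ is simple.*

*Proof.* Fix two nodes $i,j$ in one block, and define $\mathcal F$ as above for this single pair. On $\{x:x_i=x_j\}$, the quotient $x^\top Ax/x^\top(I+\Theta)x$ is $\mathcal F$-measurable. Choose a measurable minimizer $x$ with denominator one, and let $\theta$ be the minimum.

If $\lambda_N$ is multiple, its eigenspace in (1) meets this hyperplane. Then $x$ is a global minimizer, so it solves (1). Subtracting rows $i$ and $j$ gives
$$\textstyle\sum_{l\ne i,j}(A_{il}-A_{jl})(x_l-\theta x_i/d)=0.\tag{12}$$
If $x$ took a single value on more than $\varepsilon N$ nodes, $\sqrt NT^{-1}x$ would be within $o(1)$ of a constant there. Lemma 2 excludes this w.h.p. Also, w.h.p. $A_{il}\ne A_{jl}$ for at least $cN$ nodes $l$.

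Take $\varepsilon=c/2$. Apart from an event of probability $o(1)$, multiplicity thus forces (12) to hold with at least $cN/2$ nonzero terms. Their number is $\mathcal F$-measurable. Given $\mathcal F$, the Erdős–Littlewood–Offord inequality bounds the probability of this by $C/\sqrt N$. ∎

**Lemma 4.** *Let $(r,p)=(1/4,1/2)$ and $K\le N^{1/11}$, and put $o_1=\mathbf 1/\sqrt K$. The graph can be coupled with a Haar orthonormal basis $o_2,\dots,o_K$ of $o_1^\perp$ so that, w.h.p., $\lambda_1,\dots,\lambda_K$ are simple and, for suitable signs of the $v_k$,*
$$\max_{k\le K}\|v_k-Zo_k\|\le N^{-1/25}/K.$$

*Proof.* Since $v_1\propto D^{1/2}\mathbf 1$, its error is $O(\omega)$. Let $P=I-o_1o_1^\top$, $\Pi=ZPZ^\top$, $\beta=pb-q$ and $F=W-\beta\Theta$. The kernel of $\mathbb EA-\beta I$ is the range of $\Pi$, and its pseudoinverse $R$ has norm at most $C/b$.

For $2\le k\le K$, write $\theta_k=\beta+\zeta$ and $x=Tv_k=x_0+x_1$, with $x_0=\Pi x$. Equation (1) becomes
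$$(\mathbb EA-\beta I+F)x=\zeta(I+\Theta)x,$$
where $\|F\|,|\zeta|\le CN\omega$. Applying $R$ gives first $\|x_1\|\le CK\omega$, and then $x_1=-RFx_0+O(K^2\omega^2)$. Applying $\Pi$ now gives
$$(\Pi F\Pi-\Pi FRF\Pi-\zeta)x_0=O(NK^2\omega^3+|\zeta|\omega).\tag{13}$$

*The quadratic term.* Each column of $FZ$ is a linear image of the edge variables of $W$, under a map of norm at most $C$. So each entry of $Z^\top FRFZ$ is a quadratic form of rank at most $2N$ and norm at most $C/b$. Its variance is at most $CN/b^2$. The mean matrix is invariant under permutations of the blocks. Hence, for a scalar $\psi$,
$$\Pi FRF\Pi=\psi\Pi+O_{\mathbb P}(K^2/\sqrt N).$$

*The linear term.* With $Y=Z^\top WZ$, we have $Z^\top FZ=Y-(\beta/d)\operatorname{diag}(Y\mathbf 1)$, and $\beta/d\le C/K$. All edges have variance $3/16$. The Wasserstein form of the Berry–Esseen theorem therefore couples $Y$ with $(\sqrt3/4)\Gamma$, where $\Gamma$ is GOE, with mean error at most $C/b$ per entry.

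The matrix $P\Gamma P$ is GOE on $o_1^\perp$ and is independent of $\Gamma\mathbf 1$. The Gaussian matrix $(\beta/d)P\operatorname{diag}(\Gamma\mathbf 1)P$ has a covariance operator of rank at most $K$ and norm at most $C/K$. By (F3), subtracting it changes the law of $P\Gamma P$ by $O(K^{-1/2})$ in TV. We can thus couple the difference to equal, w.h.p., a GOE matrix $\Gamma'$ on $o_1^\perp$.

These estimates and (13) give $|\zeta|\le CK\log N$ w.h.p. Consequently
$$\big\|\big(\tfrac{\sqrt3}4\Gamma'-\psi-\zeta\big)Z^\top x_0\big\|\le CK^2N^{-1/2}\log^{3/2}N.$$
By [14, Corollary 1], $K$ times the smallest eigenvalue gap of $\Gamma'$ converges in law to a positive random variable. So all gaps exceed $K^{-2}$ w.h.p.

Each $v_k$ is therefore within $CK^4N^{-1/2}\log^{3/2}N\le N^{-1/25}/K$ of $Z$ times a unit eigenvector of $\Gamma'$. Orthogonality makes this matching one-to-one. The gaps force the $\theta_k$ to be distinct and in the same order as the matched eigenvalues. The ordered eigenvectors of $\Gamma'$, with random signs, form a Haar basis. ∎

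For $x\in\mathbb R^N$, consider in each block the squared 2-Wasserstein distance between $\mathcal N(0,1)$ and the empirical law of the entries of $\sqrt Nx$. Let $\mathcal W(x)^2$ be its average over the blocks. The function $\mathcal W$ is 1-Lipschitz.

**Lemma 5.** *Under the assumptions of Lemma 4, w.h.p. $\mathcal W(v_N)\le2N^{-1/100}$.*

*Proof.* By (F1), the $K+1$ smallest eigenvalues of $H$ are within $N^{-1/2}$ of $-2$. Positivity and the rank of $T\mathcal AT$ in (7) give
$$v_N^\top Hv_N\le\theta_N/s+C\omega\le-2+C\omega.$$
Project $v_N$ onto the eigenvectors of $H$ with eigenvalue at most $-2+N^{-2/5}$, and normalize to get $x^*$. The discarded squared norm is at most $C\omega N^{2/5}$. By (F1), only $O(N^{2/5})$ eigenvectors are retained, and all are delocalized. Hence
$$\|v_N-x^*\|\le N^{-0.04},\qquad\|x^*\|_\infty^2\le N^{-0.58},\qquad-x^{*\top}Hx^*\ge2-N^{-2/5}.$$

Let $\mathcal X$ be the deterministic set of unit vectors with $\|x\|_\infty^2\le N^{-0.58}$ and $\mathcal W(x)\ge N^{-0.01}$. It suffices to show that $x^*\notin\mathcal X$. Put $\Psi(H)=\max_{x\in\mathcal X}(-x^\top Hx)$.

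All entries of $H$ have variance $1/N$. Let $\widetilde H$ be its Gaussian counterpart, and let $g\sim\mathcal N(0,I_N/N)$. We have $\mathbb E\mathcal W(g)^2\le Cb^{-1/2}$ by [16]. The Sudakov–Fernique inequality gives
$$\mathbb E\Psi(\widetilde H)\le2\,\mathbb E\max_{x\in\mathcal X}\langle g,x\rangle=2-\mathbb E\min_{x\in\mathcal X}\|g-x\|^2\le2-\tfrac12N^{-0.02}.$$

We transfer this bound by interpolation, as in [15]. Put $\Lambda=N^{1.026}$ and $\Phi(H)=\Lambda^{-1}\log\sum_xe^{-\Lambda x^\top Hx}$, where the sum is over a $1/N$-net inside $\mathcal X$ of size at most $(3N)^N$. For both matrices, $\mathbb E|\Phi-\Psi|\le CN^{-0.026}\log N$.

Write $\langle\cdot\rangle$ for the Gibbs average. Then $|\partial_{ij}^3\Phi|\le C\Lambda^2\langle|x_ix_j|^3\rangle$. Changing one entry by $C/\sqrt N$ changes every Gibbs weight by a factor $1+o(1)$, because $\Lambda N^{-1.08}\to0$. Along $H_u=\sqrt uH+\sqrt{1-u}\,\widetilde H$, Taylor expansion in each entry and Gaussian integration by parts cancel the second-order terms. This leaves
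$$\Big|\frac{\mathrm d}{\mathrm du}\mathbb E\Phi(H_u)\Big|\le CN^{-3/2}\Lambda^2\,\mathbb E\Big\langle\sum_{i,j}|x_ix_j|^3\Big\rangle\le CN^{-0.028},$$
since $\sum_{i,j}|x_ix_j|^3\le\|x\|_\infty^2$.

Thus $\mathbb E\Psi(H)\le2-\frac13N^{-0.02}$. By (F2), $\Psi(H)\le2-\frac14N^{-0.02}$ w.h.p. This is smaller than $2-N^{-2/5}$, so $x^*\notin\mathcal X$. ∎
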